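\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\htheta}{\widehat\theta_n}
\newcommand{\btheta}{\bar\theta}
\newcommand{\hpsi}{\widehat\psi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opvec}{vec}

\title{\bf An Elementary Proof of Asymptotic Normality for the Variational Estimator in the Poisson Lognormal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson lognormal (PLN) model describes correlated counts through a latent Gaussian vector, and is usually fitted by maximizing a variational lower bound. \citet{BCM} obtained the asymptotic normality of this estimator, with a sandwich variance, from general M-estimation theorems that rest on empirical process theory. We give a short and self-contained proof. Because the lower bound is strongly concave in the variational parameters, its profile has a Lipschitz gradient, and it only remains to linearize the score equation. The only limit theorems needed are the law of large numbers and the central limit theorem. The proof does not require bounded variational parameters, so it also covers the unconstrained estimator.
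\end{abstract}

\section{Introduction}

Ecological surveys and sequencing experiments produce vectors of counts that are overdispersed and correlated. The PLN model \citep{AH} accounts for both features by giving Poisson variables a Gaussian vector of log-intensities. Its likelihood is an intractable integral, and one maximizes instead an evidence lower bound (ELBO) with variational parameters for each observation \citep{CMR}. Confidence intervals then require the limit law of this estimator.

That law is the main result of \citet[Theorem~2]{BCM}: the estimator is asymptotically normal around a maximizer of the expected profiled ELBO, with a sandwich variance. Their proof has three layers. Their Propositions~3 and~5 check the regularity conditions of \citet[Theorem~2]{WM}. That theorem reduces the problem to Theorem~5.23 of \citet{vdV}. This last result obtains the rate of convergence and a uniform local expansion from maximal inequalities for empirical processes (Corollary~5.53 and Lemma~19.31 there).

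We replace the three layers with one deterministic estimate, Proposition~\ref{prop:lip}: the \emph{gradient} of the profiled ELBO is Lipschitz, with a constant that has all moments. The remainder in the score equation is then bounded by the estimation error times the mean of small i.i.d.\ variables, which the ordinary law of large numbers controls. The rate and the limit law follow from this one inequality.

The argument also settles a difficulty in the earlier proof. That proof takes the variational parameters in a bounded set and also uses their unconstrained first-order conditions, and the two are incompatible for large counts (Section~\ref{sec:normality}). We need neither. In particular we cover the unbounded case, which \citet{BCM} leave open.

\paragraph*{Related works}
The view of a variational estimator as a profile M-estimator is due to \citet{WM}, and \citet{BBL} build a bias correction on it. \citet{HPWW} prove asymptotic normality in a Poisson mixed model whose clusters grow in size, which is a different regime.

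The tools used here are classical. Linearizing the score is the method of \citet{Cramer}; see also \citet[Section~5.6]{vdV}. Concavity of Gaussian variational bounds in the mean and scale appears in \citet{CB}, and \citet{AIJZ} study existence and uniqueness of the maximizer for Poisson data. The Lipschitz stability of a maximizer under quadratic growth is standard \citep[Proposition~4.32]{BS}, as is the envelope formula of \citet{Danskin}. We prove what we need of these. What is added is the observation that they suffice for the PLN model, together with a bound on the variational parameters by a power of the data.

\medskip
Section~\ref{sec:prelim} defines the model and the estimator. The whole proof of asymptotic normality consists of Proposition~\ref{prop:lip} and Theorem~\ref{thm:normal} in Section~\ref{sec:main}. That section also derives consistency and the explicit sandwich formulas. Appendix~\ref{app} shows that convexity of the variational set cannot be omitted.

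\paragraph*{Notations}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathcal S^p_{++}$ for the positive definite $p\times p$ matrices. The diagonal matrix with diagonal $v$ is $D_v$, and $\diag(A)$ is the diagonal of $A$. The symbols $\opvec$ and $\otimes$ denote column stacking and the Kronecker product. Scalar functions act on vectors entrywise. If $f$ is a function of one observation, $\Pn f$ is its mean over the sample.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

The data are $n$ independent copies of $(Y,x,o)$, where $Y\in\mathbb N^p$ holds the counts, $x\in\R^q$ the covariates and $o\in\R^p$ the offsets. The parameter $\theta=(B,\Omega)$ ranges over
\[
\Theta_0=\R^{q\times p}\times\mathcal S^p_{++},
\]
an open convex subset of a Euclidean space of dimension $qp+p(p+1)/2$. With $\mu=o+B^\top x$, the model is
\[
Z\mid x,o\sim\mathcal N_p(0,\Omega^{-1}),\qquad
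Y_j\mid Z,x,o\sim\mathcal P\big(e^{\mu_j+Z_j}\big)\quad\text{independently}.
\]
Expectations are taken under a true value $\theta^\star$.

\citet{BCM} treat $x$ and $o$ as constants in their bounds. We allow any law such that $\E e^{t(|x|+|o|)}<\infty$ for all $t$, which includes all bounded covariates and offsets. We measure the size of an observation by
\[
R=1+|Y|+e^{|x|+|o|}\ \ge 2 .
\]
Poisson moments are polynomials in the intensity, and $Z$ is Gaussian, so \emph{all moments of $R$ are finite}. No other property of the law of the data is used.

\subsection{Estimation by Variational Inference}

The conditional law of $Z$ is approximated by $\mathcal N_p(m,D_s^2)$, where $\psi=(m,s)$ belongs to $\Psi_0=\R^p\times(0,\infty)^p$. The ELBO of one observation \citep[Equation~(2)]{BCM} is
\begin{equation}\label{eq:J}
\begin{split}
J(\theta,\psi)={}&Y^\top(\mu+m)-\sum_j a_j+\sum_j\log s_j
-\frac12\Big(m^\top\Omega m+\sum_j\Omega_{jj}s_j^2\Big)\\
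&+\frac12\log\det\Omega+\frac p2-\sum_j\log Y_j!\,,
\qquad a_j=e^{\mu_j+m_j+s_j^2/2}.
\end{split}
\end{equation}
Let $\Theta\subset\Theta_0$, and let $\Psi\subset\Psi_0$ be any nonempty convex set, bounded or not. Define
\[
L(\theta)=\sup_{\psi\in\Psi}J(\theta,\psi),\qquad M(\theta)=\E L(\theta).
\]
Replacing $\Psi$ by its closure in $\Psi_0$ does not change $L$, so we take $\Psi$ closed in $\Psi_0$. Each observation has its own $\psi$. The variational estimator $\htheta$ is therefore a measurable maximizer of $\Pn L$ over $\Theta$. The suprema of random functions below are measurable, since by continuity they can be taken over countable sets.

\section{Sandwich Variance by Direct Linearization}\label{sec:main}

\subsection{Profiled objective function}

\begin{proposition}[Lipschitz score]\label{prop:lip}
For each $\theta\in\Theta_0$, the function $J(\theta,\cdot)$ has a unique maximizer $\hpsi(\theta)$ in $\Psi$. The profile $L$ is differentiable, with $\nabla L(\theta)=\nabla_\theta J(\theta,\hpsi(\theta))$. For each compact convex $U\subset\Theta_0$ there is a random variable $\kappa$, with all moments finite, such that for all $\theta,\theta'\in U$,
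\[
|L(\theta)|\le\kappa,\qquad|\nabla L(\theta)|\le\kappa,\qquad
|\nabla L(\theta')-\nabla L(\theta)|\le\kappa\,|\theta'-\theta| .
\]
\end{proposition}

\begin{proof}
Let $\lambda>0$ be a lower bound for the eigenvalues of $\Omega$ on $U$, and hence for its diagonal entries. A \emph{power of $R$} means $R^k$, where $k$ depends only on $U$, $\Psi$ and the dimensions. Since $R\ge2$, such powers absorb constants. On $U$, $e^{|\mu_j|}$ is at most a power of $R$.

\emph{Step 1: size of the maximizer.}
Fix $\psi_0\in\Psi$, and consider the convex function $w(\psi)=|\psi|^2+\sum_je^{m_j+s_j^2/2}$. Insert in \eqref{eq:J} the bounds $0\le\log Y_j!\le Y_j^2$ and
\[
Y^\top m+\sum_j\log s_j\le Y^\top m+\sum_j s_j\le\frac\lambda4|\psi|^2+\frac{|Y|^2+p}{\lambda}.
\]
This gives, for some $k$ and all $(\theta,\psi)\in U\times\Psi$,
\[
J(\theta,\psi)\le R^k-R^{-k}w(\psi),\qquad J(\theta,\psi_0)\ge-R^k .
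\]
Hence $|L|\le R^k$, and only points of the bounded convex set $K=\{\psi\in\Psi:w(\psi)\le2R^{2k}\}$ can do as well as $\psi_0$. A maximizer exists, because $K$ is closed in $\Psi_0$ and $J\to-\infty$ on $K$ when some $s_j\to0$.

On $U\times K$, both $|a|$ and $|\psi|$ are at most a power of $R$. The entries of
\[
G=\nabla_\theta J=\Big(x(Y-a)^\top,\ \tfrac12\big(\Omega^{-1}-mm^\top-D_s^2\big)\Big)
\]
and their first derivatives in $(\theta,\psi)$ are polynomials in $Y,x,a,\psi,\Omega^{-1}$. So there is a power $b$ of $R$ such that $G$ is bounded by $b$ and $b$-Lipschitz on the convex set $U\times K$.

\emph{Step 2: stability of the maximizer.}
Let $\psi,\psi'\in K$ be maximizers at $\theta$ and $\theta'=\theta+h$, both in $U$. Each $a_j$ is convex in $(m,s)$, so \eqref{eq:J} shows that $J(\theta,\cdot)$ is $\lambda$-strongly concave. Evaluating it at the midpoint of $\psi$ and $\psi'$ gives
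\[
J(\theta,\psi)\ge\tfrac12\big(J(\theta,\psi)+J(\theta,\psi')\big)+\tfrac\lambda8|\psi'-\psi|^2 .
\]
Add the same inequality at $\theta'$, with $\psi$ and $\psi'$ exchanged. In terms of
\[
\Delta(\phi)=J(\theta',\phi)-J(\theta,\phi)=\int_0^1\langle G(\theta+th,\phi),h\rangle\,dt,
\]
we obtain
\[
\tfrac\lambda2|\psi'-\psi|^2\le\Delta(\psi')-\Delta(\psi)\le b\,|h|\,|\psi'-\psi| .
\]
Thus $|\psi'-\psi|\le2b|h|/\lambda$, and $h=0$ gives uniqueness.

By maximality, $\Delta(\psi)\le L(\theta')-L(\theta)\le\Delta(\psi')$, and both ends equal $\langle G(\theta,\psi),h\rangle+O(|h|^2)$. Taking for $U$ a small ball around an arbitrary $\theta$ proves that $\nabla L(\theta)=G(\theta,\hpsi(\theta))$. On any $U$, this gradient is bounded by $b$ and is $b(1+2b/\lambda)$-Lipschitz. Take $\kappa=R^k+b(1+2b/\lambda)$.
\end{proof}

\subsection{Consistency}

The next result recovers Theorem~1 of \citet{BCM} for compact subsets of $\Theta_0$. It is not used in the proof of asymptotic normality.

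\begin{theorem}[Consistency]\label{thm:cons}
If $\Theta\subset\Theta_0$ is compact, then almost surely every limit point of $\htheta$ maximizes $M$ over $\Theta$. In particular, $\htheta\to\btheta$ almost surely if $\btheta$ is the only maximizer.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:lip} to the convex hull of $\Theta$. The functions $\Pn L$ and $M$ are Lipschitz with constants $\Pn\kappa$ and $\E\kappa$. Almost surely, $\Pn\kappa\to\E\kappa$, and $\Pn L\to M$ on a countable dense subset of $\Theta$. So $\Pn L\to M$ uniformly on $\Theta$, and the claim follows.
\end{proof}

\subsection{Asymptotic normality}\label{sec:normality}

\begin{theorem}[Asymptotic normality]\label{thm:normal}
Suppose that $\htheta\to\btheta$ in probability, where $\btheta$ is an interior point of $\Theta$ that maximizes $M$. Set
\[
C=\E\big[\nabla^2L(\btheta)\big],\qquad D=\E\big[\nabla L(\btheta)\nabla L(\btheta)^\top\big],
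\]
and suppose that $C^{-1}$ is defined, that is, $\nabla^2L(\btheta)$ exists almost surely and $C$ is invertible. Then
\[
\sqrt n\,(\htheta-\btheta)\xrightarrow{\ d\ }\mathcal N\big(0,\ C^{-1}DC^{-1}\big).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:lip} to a closed ball $U\subset\Theta$ centered at $\btheta$. Write $g=\nabla L$ and $H=\nabla^2L(\btheta)$. Then $|g(\btheta)|\le\kappa$ and $\|H\|\le\kappa$, so $C$ and $D$ are finite. By dominated convergence, $\E g(\btheta)=\nabla M(\btheta)=0$. The central limit theorem shows that $\xi_n=-C^{-1}\Pn g(\btheta)$ satisfies
\[
\sqrt n\,\xi_n\xrightarrow{\ d\ }\mathcal N\big(0,\ C^{-1}DC^{-1}\big).
\]
It remains to compare $h_n=\htheta-\btheta$ with $\xi_n$. For $\delta$ less than the radius of $U$, let
\[
\rho_\delta=\sup_{0<|h|\le\delta}\frac{|g(\btheta+h)-g(\btheta)-Hh|}{|h|}.
\]
We have $\rho_\delta\le2\kappa$, and $\rho_\delta\to0$ almost surely as $\delta\to0$ by the definition of $H$. Hence $\E\rho_\delta\to0$. Given $\eps\in(0,1/2)$, fix $\delta$ such that $\|C^{-1}\|\,\E\rho_\delta<\eps$.

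When $|h_n|\le\delta$, the maximizer $\htheta$ is interior, so $\Pn g(\htheta)=0$. Therefore $|\Pn g(\btheta)+(\Pn H)h_n|\le(\Pn\rho_\delta)|h_n|$, and
\[
|h_n-\xi_n|\le\|C^{-1}\|\,\big(\Pn\rho_\delta+\|\Pn H-C\|\big)\,|h_n| .
\]
By the law of large numbers, $|h_n-\xi_n|\le\eps|h_n|$ with probability tending to one. On this event $|h_n|\le2|\xi_n|$, and so $|h_n-\xi_n|\le2\eps|\xi_n|$. Since $\sqrt n\,\xi_n$ is tight and $\eps$ is arbitrary, $\sqrt n\,(h_n-\xi_n)\to0$ in probability.
\end{proof}

\begin{remark}[Comparison of the hypotheses]
Theorem~2 of \citet{BCM} assumes that $\Theta$ is compact (A1) and that $\Psi$ is bounded (A2). Theorem~\ref{thm:normal} needs neither. It spells out three conditions that are implicit there.
\begin{itemize}
\item The matrix $C^{-1}$ must be defined for the conclusion to have a meaning. When $\Psi=\Psi_0$, the Hessian always exists (Proposition~\ref{prop:formula}).
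\item The point $\btheta$ is interior, as in \citet{WM}, whose parameter space is open. At a boundary point of a convex $\Theta$, the error stays in a half-space and cannot have a nondegenerate Gaussian limit.
\item The set $\Psi$ is convex. Their Proposition~3 relies on this to deduce uniqueness of $\hpsi$ from concavity. Without it the conclusion can fail (Appendix~\ref{app}).
\end{itemize}
As in their theorem, $\btheta$ is not claimed to equal $\theta^\star$.
\end{remark}

\begin{remark}[Bounded or stationary variational parameters]
The earlier proof characterizes $\hpsi$ by $\nabla_\psi J=0$, which includes the equation $Y=a+\Omega m$. For given $(\theta,x,o)$, the right side is bounded under (A2), so the equation fails for all large $Y$. One can keep either (A2) or the equation, and Theorem~\ref{thm:normal} covers both choices. In the first, $\Psi$ is bounded and the constraint may be active. In the second, $\hpsi$ is the global maximizer by concavity, whatever the shape of $\Psi$, and this is the case $\Psi=\Psi_0$.
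\end{remark}

\subsection{Effective computations}

For the unconstrained estimator, \citet[Propositions~6 and~7]{BCM} give the regression blocks of $C$ and $D$ explicitly. Their Appendix~A obtains the block of $C$ by inverting the $2p\times2p$ matrix $\nabla^2_{\psi\psi}J$ blockwise. It is quicker to express everything in terms of $a$, which is the dual variable of \citet{KAFS}.

\begin{proposition}[Regression blocks]\label{prop:formula}
If $\Psi=\Psi_0$, then $L$ is smooth on $\Theta_0$. With $a$ and $s$ evaluated at $\hpsi(\theta)$,
\[
\nabla_{\opvec B}L=(Y-a)\otimes x,\qquad
\nabla^2_{\opvec B}L=-\Big(\Omega^{-1}+D_a^{-1}+\tfrac12D_s^4\Big)^{-1}\otimes xx^\top .
\]
\end{proposition}

\begin{proof}
Since $\Psi_0$ is open, $\hpsi$ solves $\nabla_\psi J=0$. The matrix $\nabla^2_{\psi\psi}J$ is negative definite, so $\hpsi$ and $L$ are smooth by the implicit function theorem. The gradient is given by Proposition~\ref{prop:lip}. The equations $\nabla_\psi J=0$ read $m=\Omega^{-1}(Y-a)$ and $s^2=1/(a+\diag\Omega)$. Substituting them in $\log a=\mu+m+s^2/2$ gives
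\[
\mu=\log a+\Omega^{-1}(a-Y)-\frac1{2(a+\diag\Omega)} .
\]
At fixed $\Omega$, it follows that $d\mu=\big(D_a^{-1}+\Omega^{-1}+\tfrac12D_s^4\big)\,da$. Since $d\mu=(I_p\otimes x^\top)\,d\opvec B$, differentiating $(Y-a)\otimes x$ gives the Hessian.
\end{proof}

Averaging over the sample yields the formulas of \citet{BCM}. In their expression, $\frac12D_s^4$ appears as $D_s^4\big(I_p+D_s^2D_{a+\diag\Omega}\big)^{-1}$, which is the same matrix at $\hpsi$.

\appendix

\section{Convexity of the Variational Set}\label{app}

This example is not used above. It shows that the sandwich formula can be wrong when $\Psi$ is bounded but not convex.

Take $p=q=1$, $x=1$, $o$ uniform on $[-\frac12,\frac12]$, and $\theta^\star=(-\frac12,1)$, so that $\E Y=\E e^o$. Let $\Theta=[-0.6,-0.4]\times[\frac12,2]$ and $\Psi=\{(\eps,1),(-\eps,1)\}$, with $\eps>0$ small. Put $t=e^{o+B+1/2}$. Up to terms free of $\theta$,
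\[
L=\ell(B)+\tfrac12\log\Omega-\tfrac12(1+\eps^2)\Omega,\qquad
\ell(B)=YB-t\cosh\eps+|\eps Y-t\sinh\eps| .
\]
The two parameters separate, and the optimal $\Omega$ is $1/(1+\eps^2)$.

Since $0<t\le e^{0.6}<2$, for small $\eps$ the function $\ell$ can have a kink only when $Y=1$. The kink occurs when $o=o_B=\log(\eps/\sinh\eps)-B-\frac12$, and there $\ell'$ jumps up by $2\eps$. At any given $B$ this has probability zero, but it contributes to the curvature of $M$:
\[
\partial_B^2M=\E\,\ell''(B)+2\eps\,\mathbb P(Y=1\mid o=o_B).
\]
As $\eps\to0$, uniformly on $\Theta$, we have $\partial_BM\to(1-e^{B+1/2})\E e^o$ and $\partial_B^2M\to-e^{B+1/2}\E e^o$. For small $\eps$, $M$ thus has a unique maximizer $\btheta=(\bar B,\bar\Omega)$, which is interior. The matrix $C$ is diagonal and invertible, and
\[
C_{BB}<A<0,\qquad\text{where }A=\partial_B^2M(\btheta).
\]
The function $\ell$ is Lipschitz with constant $Y+O(1)$, so $\widehat B_n\to\bar B$ as in Theorem~\ref{thm:cons}.

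We now apply Theorem~5.23 of \citet{vdV} in dimension one. It requires that $\ell$ be almost surely differentiable at $\bar B$ and locally Lipschitz with a square-integrable constant, and that $\E\ell$ have a second-order expansion at its maximum $\bar B$ with second derivative $A\ne0$. It concludes that consistent maximizers satisfy $\sqrt n(\widehat B_n-\bar B)\xrightarrow{d}\mathcal N\big(0,\E[\ell'(\bar B)^2]/A^2\big)$. These conditions hold here, and $\E[\ell'(\bar B)^2]=D_{BB}>0$. The asymptotic variance $D_{BB}/A^2$ is therefore strictly larger than the sandwich value $D_{BB}/C_{BB}^2$.

\end{document}
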